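# Sharp convergence rates of smoothing methods for optimal control of obstacle problems with thick contact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of the elliptic obstacle problem with box constraints and quadratic control cost, approximated by a smoothed penalty with parameter $c$. Schiela and Wachsmuth proved that controls and states converge with the rate $c^{-1/2}$. We prove faster convergence at local solutions with quadratic growth whose contact set lies inside the domain, has uniformly positive density, and carries a uniformly positive multiplier. The data are assumed to be of class $C^{0,\beta}$, $0<\beta<1$, near this set. The controls then converge in $L^2$, and the states in $H^1$, with the rate $c^{-\min\{3/4,(1+\beta)/2\}}$. The states converge uniformly with the rate $c^{-(1+\beta)/2}$. These estimates hold for all nearby stationary points, with no assumption on the regularization path, and the exponents are optimal for every $\beta$. Examples show that the exponent $1/2$ cannot be improved if either the Hölder continuity or the density condition is dropped.

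**Mathematics Subject Classification.** 49K20, 49M20, 65K15, 35R35.

**Keywords.** Obstacle problem, optimal control, control constraints, regularization, convergence rates, free boundary.

## 1. Introduction

We study the problem
$$
\text{minimize}\quad J(y,u)=g(y)+\frac\alpha2\|u-u_d\|_{L^2}^2\quad\text{over }u\in U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\},\tag{P}
$$
where $y=y(u)\in H_0^1(\Omega)$ solves the obstacle problem
$$
Ay+\lambda=u,\qquad y\le\psi,\qquad\lambda\ge0,\qquad(\lambda,y-\psi)=0.\tag{1.1}
$$
The reduced cost $F(u)=J(y(u),u)$ is in general neither convex nor differentiable. Our aim is to determine how fast a standard smooth approximation of (P) converges.

### Smoothing scheme

Following [7, 9, 12], we replace (1.1) by
$$
Ay+m_c\big(\bar\lambda+c(y-\psi)\big)=u,\tag{1.2}
$$
where $m_c$ is a smoothed positive part and $\bar\lambda\ge0$ is a fixed shift. Denote the solution by $y_c(u)$ and the second term of (1.2) by $\lambda_c(u)$. The adjoint state $p_c(u)\in H_0^1(\Omega)$ solves
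$$
A^*p+\sigma_c(u)\,p=g'(y_c(u)),\qquad\sigma_c(u)=c\,m_c'\big(\bar\lambda+c(y_c(u)-\psi)\big).\tag{1.3}
$$
Problem $(\mathrm P_c)$ is to minimize $F_c(u)=J(y_c(u),u)$ over $U_{ad}$. We have $F_c'(u)=\alpha(u-u_d)+p_c(u)$. Hence every local solution $u_c$ is *stationary*, which means
$$
u_c=P\big(u_d-p_c(u_c)/\alpha\big),\tag{1.4}
$$
where $P$ is the pointwise projection onto $[u_a,u_b]$. For stationary points we write $y_c=y_c(u_c)$, $p_c=p_c(u_c)$ and $\lambda_c=\lambda_c(u_c)$.

### Convergence rates

Let $(y^*,u^*)$ be a local solution with quadratic growth. Schiela and Wachsmuth [12, Theorem 4.5] obtained the rates in the middle column below, along a convergent and strongly regular path of local solutions. They called the control rate sharp because it agreed with computations in [9, 12]. To our knowledge, no better rate has been published.

| Error | [12] | Theorem 4.2, under Assumption 1.1 |
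|---|---|---|
| $\Vert u_c-u^*\Vert_{L^2}+\Vert y_c-y^*\Vert_{H^1}$ | $c^{-1/2}$ | $c^{-\min\{3/4,\,(1+\beta)/2\}}$ |
| $\Vert y_c-y^*\Vert_{L^\infty}$ | $c^{-1/2}$ | $c^{-(1+\beta)/2}$ |
| $F(u_c)-F(u^*)$ | $c^{-1}$ | $c^{-\min\{3/2,\,1+\beta\}}$ |

Assumption 1.1 replaces the hypotheses on the path by conditions on the contact set and by $C^{0,\beta}$ regularity of the data. Theorem 4.2 also gives a pointwise bound for the control. In Section 5 we prove that the new exponents are optimal. We also show there that quadratic growth alone gives nothing better than $c^{-1/2}$, so additional hypotheses are unavoidable.

The square root arises when an error of order $c^{-1}$ in the cost is inserted into the growth condition. The same mechanism underlies the finite element estimates of Meyer and Thoma [11]. To do better, we estimate the adjoint state. Alphonse and Wachsmuth [1] identified weak limits of the linearized penalized operators in a much more general setting, without rates. Second-order conditions for (P) were studied by Christof and Wachsmuth [4], and the differentiable dependence of regular free boundaries on the data by Serfaty and Serra [13].

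The potential in (1.3) acts like a Dirichlet condition blurred over a layer of width $c^{-1/2}$. One might therefore expect an error of this order everywhere. However, the spatial derivatives of $y_c-\psi$ solve the linearized equation up to lower order terms, and this makes the leading error cancel outside the layer. We capture the cancellation with the classical Rellich identity, in the variable coefficient form of Payne and Weinberger (see [5, Lemma 3.4]). The proof ends with a normalization argument of a kind familiar from smooth control problems [3].

### Standing assumptions

- **(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain.
- **(A2)** $Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+a_0y$ is coercive on $H_0^1(\Omega)$. The matrix $a$ is symmetric, uniformly elliptic and Lipschitz. Moreover, $b$, $\operatorname{div}b$ and $a_0\ge0$ are bounded.
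- **(A3)** $\psi\in H^1(\Omega)\cap C(\bar\Omega)$, $A\psi\in L^\infty(\Omega)$, and $\psi>0$ on $\partial\Omega$.
- **(A4)** $\alpha>0$, and $u_d$ and $u_a\le u_b$ are bounded. The functional $g$ is of class $C^2$ on $L^2(\Omega)$. Its gradient maps $L^\infty(\Omega)$ into itself and is Lipschitz on bounded subsets of that space.
- **(A5)** $\bar\lambda\ge0$ is Lipschitz. For $c\ge1$, the function $m_c\in C^1(\mathbb R)$ is convex, and $m_c(s)=s_+$ for $|s|\ge1/(2c)$.

Thus $0\le m_c'\le1$ and $s_+\le m_c(s)\le s_++1/(2c)$. The conditions on the cost, on $\bar\lambda$, and on $\psi$ at the boundary are more restrictive than in [12]. They cover the tracking functional with a bounded target.

For $u^*\in U_{ad}$, with state $y^*$ and multiplier $\lambda^*$, put
$$
w=\psi-y^*,\qquad f=u^*-A\psi,\qquad\mathcal A=\{w=0\},\qquad\mathcal I=\Omega\setminus\mathcal A,\qquad\Gamma=\partial\mathcal A .
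$$
The contact set $\mathcal A$ is compact in $\Omega$. By classical regularity theory, $w\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. Hence $\lambda^*=f\chi_{\mathcal A}$ and $-Aw=f\chi_{\mathcal I}$. We assume $\mathcal A\neq\emptyset$, since otherwise $F_c=F$ near $u^*$ for large $c$.

**Assumption 1.1.** There are $\gamma_0,f_0,\kappa_0>0$ and $\beta\in(0,1)$ such that:

1. *Growth.* $F(u)\ge F(u^*)+\gamma_0\|u-u^*\|_{L^2}^2$ for all $u\in U_{ad}$ in an $L^2$-neighborhood of $u^*$.
2. *Strict complementarity.* $\lambda^*\ge f_0$ a.e. on $\mathcal A$.
3. *Thickness.* $|\mathcal A\cap B_s(x)|\ge\kappa_0s^n$ for all $x\in\mathcal A$ and $0<s\le1$.
4. *Hölder data.* $\nabla a$, $b$, $a_0$, $A\psi$, $u_a$, $u_b$ and $u_d$ are of class $C^{0,\beta}$ in a neighborhood of $\mathcal A$.

Condition 2 holds automatically if $u_a-A\psi\ge f_0$. Nothing is assumed about the sets where the control constraints are active.

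### Notational convention

We write $\varepsilon=c^{-1/2}$. The signed distance to $\Gamma$, positive in $\mathcal I$, is denoted by $d$. The letters $K$ and $\kappa$ denote large and small positive constants. They may depend on the data and on $u^*$, but not on $c$ or the other varying parameters.

## 2. The regularized problem and its limit

### 2.1. Uniform estimates

Let $L\in\{A,A^*\}$ and $0\le\sigma\in L^\infty(\Omega)$. By coercivity, $L+\sigma$ satisfies the comparison principle on every open subset of $\Omega$. Inverses are taken with zero boundary values. Since $L1$ is bounded, the continuous function $\Theta=1+ML^{-1}1$ satisfies $1\le\Theta\le K$ and $L\Theta\ge1$ for a large fixed $M$.

The following estimates are essentially those of [12, Section 2].

**Lemma 2.1.** *For $u,v\in U_{ad}$,*
$$
0\le\lambda_c(u)\le K,\quad\|y_c(u)-y(u)\|_{L^\infty}\le K\varepsilon^2,\quad\|y_c(u)-y_c(v)\|_{L^\infty}\le K\|u-v\|_{L^2}.\tag{2.1}
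$$
*The function $z=(L+\sigma)^{-1}r$ satisfies, uniformly in $\sigma$,*
$$
\|z\|_{H^1}+\|\sqrt\sigma z\|_{L^2}+\|z\|_{L^\infty}\le K\|r\|_{L^2},\qquad\|z\|_{L^1}+\|\sigma z\|_{L^1}\le K\|r\|_{L^1}.\tag{2.2}
$$

*Proof.* The first part of (2.2) follows from coercivity, $|z|\le L^{-1}|r|$, and Stampacchia's estimate [14]. The second part follows by duality from $(L+\sigma)^{-1}(1+\sigma)\le\Theta$, which holds for both choices of $L$. The difference $y_c(u)-y_c(v)$ solves a linear equation of this form, which gives the last bound in (2.1).

Put $M=\|u-A\psi\|_{L^\infty}$. Then $\psi+M/c$ is a supersolution of (1.2), so $\lambda_c(u)\le K$. Where $y_c(u)-y(u)>M/c$, the multiplier in (1.1) vanishes. Where $y(u)-y_c(u)>(\|\bar\lambda\|_{L^\infty}+1)/c$, the function $\lambda_c(u)$ vanishes. The maximum principle shows that both sets are empty. ∎

We also use the standard interior estimates, for $B_s\subset\Omega$,
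$$
\|\nabla v\|_{L^q(B_{s/2})}\le K\big(s^{-1}\|v\|_{L^q(B_s)}+s\|Lv\|_{L^q(B_s)}\big),\qquad q\in\{1,\infty\}.\tag{2.3}
$$

### 2.2. Convergence of the adjoint states

Let $p^*\in H_0^1(\mathcal I)$ solve $A^*p^*=g'(y^*)$ in $\mathcal I$, and let $Gr\in H_0^1(\mathcal I)$ solve $A(Gr)=r$ in $\mathcal I$. Both are extended by zero to $\mathcal A$.

**Lemma 2.2.** *Under conditions 2 and 3 of Assumption 1.1, $p^*$ is Hölder continuous. If $c_k\to\infty$ and $U_{ad}\ni u_k\to u^*$ in $L^2$, then $p_{c_k}(u_k)\to p^*$ uniformly.*

*Proof.* Write $y_k,\lambda_k,\sigma_k,p_k$ for the associated functions. By Lemma 2.1, $y_k\to y^*$ uniformly and $\lambda_k\rightharpoonup\lambda^*$ in $L^2$. Pass to a subsequence with $p_k\rightharpoonup p$ in $H_0^1$. Since $\lambda_k\le K(1+\sigma_k)/c_k$, (2.2) gives
$$
\int\lambda^*p^2=\lim\int\lambda_kp_k^2=0 .
$$
Thus $p=0$ a.e. on $\mathcal A$. On compact subsets of $\bar\Omega\setminus\mathcal A$ we eventually have $\sigma_k=0$. There $p_k\to p$ uniformly by the De Giorgi–Nash estimates, and $A^*p=g'(y^*)$ in $\mathcal I$.

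Kato's inequality gives $A^*|p_k|\le K$, and hence $A^*|p|\le K$. By thickness and the weak Harnack inequality [6, Theorem 8.18],
$$
\sup_{B_s(x)}|p|\le(1-\kappa)\sup_{B_{4s}(x)}|p|+Ks^2\qquad(x\in\mathcal A,\ s\text{ small}).
$$
Iteration gives $|p|\le Kd_+^\gamma$ for some $\gamma\in(0,1)$. So $p$ is Hölder continuous and vanishes on $\partial\mathcal I$, whence $p=p^*$.

Finally, the local maximum principle [6, Theorem 8.17] and the $L^2$-convergence give $\limsup_k\sup_{B_s(x)}|p_k|\le Ks^\gamma$ for $x\in\mathcal A$. This proves uniform convergence. ∎

The usual comparison of values, as in [11], provides solutions of $(\mathrm P_c)$.

**Proposition 2.3.** *Under condition 1, there are, for large $c$, local solutions of $(\mathrm P_c)$ with $\|u_c-u^*\|_{L^2}\le K\varepsilon$. Under conditions 1–3,*
$$
u^*=P(u_d-p^*/\alpha).\tag{2.4}
$$

*Proof.* Minimize the weakly lower semicontinuous function $F_c$ over the intersection of $U_{ad}$ with a closed ball around $u^*$ on which growth holds. Since $|F_c-F|\le K\varepsilon^2$, a minimizer satisfies $\gamma_0\|u_c-u^*\|_{L^2}^2\le2K\varepsilon^2$. For large $c$ it lies in the open ball. Lemma 2.2 lets us pass to the limit in (1.4). ∎

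### 2.3. Regularity of the free boundary

From here to the end of Section 4, Assumption 1.1 is in force. We use Caffarelli's dichotomy [2] in the form proved in [5, Theorem 1.1 and Section 4]:

> Let $w\ge0$ solve $\operatorname{div}(a\nabla w)=\tilde f\chi_{\{w>0\}}$, with $a$ as in (A2) and $\tilde f$ positive and Hölder continuous. At each free boundary point $x_0$, either the free boundary is locally a $C^{1,\gamma}$ hypersurface for some $\gamma>0$, or a sequence of rescalings $s^{-2}w(x_0+s\,\cdot)$, $s\to0$, converges locally uniformly to a nonzero quadratic polynomial.

**Lemma 2.4.** *The set $\mathcal A$ is the closure of an open set with $C^{1,\beta}$ boundary, and $f\in C^{0,\beta}$ near $\mathcal A$. Near $\Gamma$ we have $p^*\in C^{1,\beta}(\bar{\mathcal I})$ and $w\in C^{2,\beta}(\bar{\mathcal I})$. With $\nu$ the unit normal pointing into $\mathcal I$,*
$$
\nabla^2w=\frac{f}{a\nu\cdot\nu}\,\nu\otimes\nu\quad\text{on }\Gamma.\tag{2.5}
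$$

Here and below, derivatives of $w$ and $p^*$ on $\Gamma$ are limits from $\mathcal I$.

*Proof.* By (2.4) and Lemma 2.2, $f$ is Hölder continuous near $\mathcal A$. Since $w$ and $\nabla w$ vanish on $\mathcal A$, the function $\tilde f=f+b\cdot\nabla w+a_0w$ is positive near $\mathcal A$, and the dichotomy applies. Its second alternative contradicts thickness, because the zero set of a nonzero polynomial has measure zero. Thus $\Gamma$ is of class $C^{1,\gamma}$ for some $\gamma\le\beta$. By thickness, $\mathcal A$ locally occupies one side of it.

The boundary $C^{1,\gamma}$ estimate [6, Corollary 8.36] gives $p^*\in C^{1,\gamma}(\bar{\mathcal I})$ near $\Gamma$. So $p^*$ is Lipschitz near $\mathcal A$, and $f,\tilde f\in C^{0,\beta}$ there. The same estimate applies to $\partial_kw$, which vanishes on $\Gamma$ and solves
$$
\operatorname{div}(a\nabla\partial_kw)=\partial_k\tilde f-\operatorname{div}\big((\partial_ka)\nabla w\big)\quad\text{in }\mathcal I .
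$$
This gives $w\in C^{2,\gamma}(\bar{\mathcal I})$ near $\Gamma$. Then (2.5) follows from the equation and from $\nabla w|_\Gamma=0$.

It remains to raise $\gamma$ to $\beta$. Near a point where $\nu$ is the $n$th coordinate vector, use the partial Legendre transform of Kinderlehrer and Nirenberg [8]:
$$
X=(x',\partial_nw),\qquad v(X)=x_nX_n-w(x).
$$
The function $v$ is of class $C^{2,\gamma}$ in a half ball and vanishes on $\{X_n=0\}$. It solves an elliptic equation $\sum_{i,j}a_{ij}(x(X))W_{ij}(\nabla^2v)=\hat f(X)$, with smooth $W_{ij}$ and $\hat f\in C^{0,\beta}$.

For small tangential $\tau$, the difference $v(\cdot+\tau)-v$ therefore solves a linear elliptic equation with uniformly $C^{0,\gamma}$ coefficients. Its right-hand side has $C^{0,\gamma}$ norm at most $K|\tau|^{\beta-\gamma}$. The boundary Schauder estimate bounds the $C^{2,\gamma}$ norm of the difference by $K|\tau|^{\beta-\gamma}$. Hence the second tangential differences of $\nabla^2v$ are $O(|\tau|^\beta)$. Since $\beta<1$, this implies $\nabla^2v(\cdot,0)\in C^{0,\beta}$.

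Now $\Gamma$ is the graph $x_n=\partial_nv(x',0)$, so it is of class $C^{1,\beta}$. Repeating the second paragraph with $\gamma=\beta$ completes the proof. ∎

Taylor expansion at a point $x_0\in\Gamma$ nearest to $x$ gives
$$
w\ge\kappa d_+^2\ \text{ in }\Omega,\qquad\Big|p^*(x)-\frac{a\nabla p^*}{f}(x_0)\cdot\nabla w(x)\Big|\le Kd_+(x)^{1+\beta}\ \text{ near }\Gamma.\tag{2.6}
$$
We fix $s_0\in(0,1/4)$ such that $\{d\le4s_0\}$ is compact in $\Omega$ and lies in the neighborhoods used above.

## 3. Estimates in the boundary layer

In this section, the Hölder continuity of $f$ on $\mathcal A$ is used only to prove (3.14). This will matter in Section 5.2.

### 3.1. The linearized equation

**Lemma 3.1.** *Let $0<s\le1$, and let $0\le\sigma\in L^\infty(\Omega)$ satisfy $\sigma\ge s^{-2}$ on $\{d\le-s\}$. Then, for $L\in\{A,A^*\}$,*
$$
(L+\sigma)^{-1}\chi_{\{d\le s\}}\le Ks^2,\tag{3.1}
$$
$$
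(A+\sigma)^{-1}(d_++s)^{-\beta}\le K(d_++s).\tag{3.2}
$$
*If $s\le2s_0$, then $z=(A+\sigma)^{-1}r$ satisfies*
$$
\int_{\{d\le s\}}|z|\le Ks^2\|r\|_{L^1},\qquad\int_{\{d\le s\}}|\nabla z|\le Ks\|r\|_{L^1}.\tag{3.3}
$$

Note that the hypothesis on $\sigma$ persists when $s$ is increased.

*Proof.* By (2.2), it suffices to prove (3.1) and (3.2) for small $s$.

*Proof of (3.1).* By comparison we may take $\sigma=s^{-2}\chi_{\{d\le-s\}}$. Let $\eta$ be the left-hand side, and put $M=\max\eta/\Theta>0$. The function $v=M\Theta-\eta\ge0$ vanishes at some $x_0\in\Omega$, and
$$
(L+s^{-2})v\ge M+M\sigma-\chi_{\{d\le s\}}.
$$
The strong maximum principle forces $d(x_0)\le s$. Since $\Gamma$ is of class $C^1$, the ball $B_{6s}(x_0)$ contains a ball $B'\subset\{d\le-s\}$ of radius $s$.

Let $\theta_1,\theta_2\in H_0^1(B_{8s}(x_0))$ solve $(L+s^{-2})\theta_1=\chi_{B'}$ and $(L+s^{-2})\theta_2=1$. Scaling and the weak Harnack inequality give $\theta_1(x_0)\ge\kappa s^2$ and $\theta_2\le Ks^2$. Therefore
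$$
0=v(x_0)\ge Ms^{-2}\theta_1(x_0)-\theta_2(x_0)\ge\kappa M-Ks^2 .
$$

*Proof of (3.2).* Call the left-hand side $\eta$. Summing (3.1) over the scales $2^ks$ gives $\eta\le K$. Let $\tilde d$ be a regularized distance [10]. In $\mathcal I$ near $\Gamma$, this is a $C^2$ function comparable to $d$, with $\kappa\le|\nabla\tilde d|\le K$ and $|\nabla^2\tilde d|\le Kd^{\beta-1}$.

Fix $0<\gamma<\min\{\beta,1-\beta\}$ and put $\phi=\tilde d-\tilde d^{1+\gamma}$. On a fixed strip $\{0<d\le s_1\}$, the function $\phi$ is comparable to $d$, and
$$
A\phi\ge\kappa d^{\gamma-1}-Kd^{\beta-1}\ge d^{-\beta}.
$$
Let $\omega\ge0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Extend $\phi_s=\omega(\tilde d/s)\phi$ by zero to $\mathcal A$. Then
$$
(A+\sigma)\phi_s\ge(d_++s)^{-\beta}-Ks^{-1}\chi_{\{d\le Ks\}}\quad\text{in }\{d<s_1\},
$$
and $\phi_s\ge\kappa$ on $\{d=s_1\}$. Comparison and (3.1) give $\eta\le K(\phi_s+s)$ in $\{d<s_1\}$. Together with $\eta\le K$, this proves (3.2).

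*Proof of (3.3).* The first bound is dual to (3.1) with $L=A^*$. For the second, cover $\{d\le s\}$ by balls of radius $s/2$, centered in this set, whose doubles have bounded overlap. Sum (2.3) with $q=1$. Then use the first bound at scale $2s$ and $\|Az\|_{L^1}\le K\|r\|_{L^1}$. ∎

Inside $\mathcal A$ we use a simpler barrier. For a large fixed $M$ and small $\varepsilon$, the function $\Pi=|\cdot-x|^2+M\varepsilon^2$ satisfies $(L+c)\Pi\ge1+c|\cdot-x|^2$. Suppose that $|(L+c)v|\le N(1+c|\cdot-x|^2)$ and $|v|\le N'$ in $B_s(x)$, where $s\ge\varepsilon$. Comparison with $(N+N's^{-2})\Pi$ gives
$$
|v|\le K\varepsilon^2(N+N's^{-2})\quad\text{in }B_\varepsilon(x).\tag{3.4}
$$

### 3.2. The state

For the rest of this section, $u\in U_{ad}$, $c$ and $t$ satisfy
$$
\varepsilon^{1+\beta}\le t\le t_0,\qquad|u-u^*|\le t\,(|d|+\rho)^{-\beta},\qquad\text{where }\rho:=\varepsilon+t.\tag{3.5}
$$
Here $t_0$ is a small constant. Note that $\rho^{1+\beta}\le Kt$. We abbreviate $y=y_c(u)$, and likewise $p,\lambda,\sigma$. We also put $h=u-u^*$ and $e=y-y^*$.

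**Lemma 3.2.** *There is a constant $\Lambda\ge1$ such that*
$$
|e|\le K(\rho^2+td_+)\quad\text{in }\Omega,\tag{3.6}
$$
$$
\lambda=\sigma=0\ \text{ on }\{d\ge\Lambda\rho\},\qquad\lambda=\bar\lambda+ce,\ \ \sigma=c\ \text{ on }\{d\le-\Lambda\rho\},\tag{3.7}
$$
$$
|\nabla e|\le K\Big(t+\frac{\rho^2}{d_++\rho}\Big)\quad\text{on }\{d\le2s_0\}.\tag{3.8}
$$

*Proof.* Let $s=M\rho$ with $M\ge1$, and put $\eta=t(A+s^{-2}\chi_{\mathcal A})^{-1}(d_++\rho)^{-\beta}$. By (3.2), $0\le\eta\le KM^\beta t(d_++s)$. On $\mathcal A$ this gives $s^{-2}\eta\le KM^{\beta-1}\le f_0$ for a large fixed $M$. Hence $A\eta\ge|h|-\lambda^*$.

It follows that $A(y^*-\eta)\le u$ and $y^*-\eta\le\psi$, so $y(u)\ge y^*-\eta$. On the other hand, $y(u)\le y^*$ on $\mathcal A$, and $A(y(u)-y^*)\le h\le A\eta$ in $\mathcal I$. Thus $|y(u)-y^*|\le\eta$, and (2.1) gives (3.6).

By (2.6) and (3.6), we have $\psi-y=w-e\ge(\|\bar\lambda\|_{L^\infty}+1)\varepsilon^2$ on $\{d\ge\Lambda\rho\}$ if $\Lambda$ is large. This is the first half of (3.7).

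Now let $d(x)\le-\Lambda\rho$. Since $|h|\le\rho^{1-\beta}$, we have
$$
Ae+m_c(\bar\lambda+ce)=f+h\ge f_0/2\quad\text{in }B_{\Lambda\rho}(x).
$$
In the same ball, $v=\varepsilon^2(f_0/8-\bar\lambda(x))-\kappa_1|\cdot-x|^2$ satisfies
$$
Av+m_c(\bar\lambda+cv)\le f_0/8+K(\kappa_1+\Lambda\rho).
$$
Choose first $\kappa_1$ small, then $\Lambda$ so large that $v\le e$ on the boundary by (3.6), and finally $t_0$ small. Comparison gives $\bar\lambda(x)+ce(x)\ge f_0/8\ge1/(2c)$. This completes (3.7).

For (3.8), apply (2.3) with $q=\infty$. Where $d\le2\Lambda\rho$, take $s=\rho$ and use $|Ae|\le K$. Elsewhere take $s=d/2$ and use $Ae=h$. ∎

### 3.3. The adjoint state

Extend $a\nabla p^*/f$ from $\Gamma$ to a $C^{0,\beta}$ vector field $\hat V$ supported in $\{|d|<s_0/2\}$. With a standard mollifier $\varphi$, define
$$
V_\rho(x)=\int_{B_1}\hat V\big(x-\tfrac14\max\{|d(x)|,\rho\}\,\xi\big)\varphi(\xi)\,d\xi .
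$$
The field $V=V_\rho$ is Lipschitz, is supported in $\{|d|\le s_0\}$, and satisfies
$$
|V|\le K,\qquad|\nabla V|\le K(|d|+\rho)^{\beta-1},\qquad|V-a\nabla p^*/f|\le K\rho^\beta\ \text{ on }\Gamma.\tag{3.9}
$$
On $\{|d|\ge\rho\}$ it agrees with the field $V_0$ obtained for $\rho=0$.

For $v,z\in H^2_{\rm loc}(\Omega)$, integration by parts gives the Rellich identity
$$
(Av,V\cdot\nabla z)+(Az,V\cdot\nabla v)=\mathcal B_V(v,z),\tag{3.10}
$$
where, with summation over repeated indices,
$$
\begin{aligned}
\mathcal B_V(v,z)=\int_\Omega\Big[&a_{ij}\partial_iV_k(\partial_jv\,\partial_kz+\partial_jz\,\partial_kv)-\operatorname{div}(a_{ij}V)\,\partial_iv\,\partial_jz\\
&+(b\cdot\nabla v+a_0v)V\cdot\nabla z+(b\cdot\nabla z+a_0z)V\cdot\nabla v\Big].
\end{aligned}
$$

**Lemma 3.3.** *Let $r\in L^\infty(\Omega)$ with $\|r\|_{L^1}\le1$, and let $z=(A+\sigma)^{-1}r$. Then*
$$
(p-p^*+V\cdot\nabla e,\,r)=(g'(y)-g'(y^*),z)-(h,V\cdot\nabla z)+\mathcal B_V(e,z)+R_1-R_2,\tag{3.11}
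$$
*where*
$$
\begin{aligned}
R_1&=\int_\Gamma(a\nabla p^*\cdot\nu)z-\int_{\mathcal A}fV\cdot\nabla z,\\
R_2&=(\sigma z,\,p^*-V\cdot\nabla w)+\big(z,\ \lambda\operatorname{div}V+c^{-1}\sigma V\cdot\nabla\bar\lambda-\chi_{\mathcal A}g'(y^*)\big).
\end{aligned}
$$
*For $\rho\le s\le s_0$, the contribution of $\{d\le s\}$ to the integrals $(h,V\cdot\nabla z)$ and $\mathcal B_V(e,z)$ is bounded in absolute value by*
$$
K\big(t(s^\beta+s^{1-\beta})+\rho^{1+\beta}\big).\tag{3.12}
$$
*Moreover,*
$$
|R_2|\le K\rho^{1+\beta},\tag{3.13}
$$
$$
|R_1|\le K\rho^{1+\beta}.\tag{3.14}
$$
*For fixed $r$, we have $z\rightharpoonup Gr$ in $H_0^1(\Omega)$ as $t\to0$.*

*Proof.* We have $(p,r)=(g'(y),z)$. Green's formula for $p^*$ in $\mathcal I$ therefore yields
$$
(p-p^*,r)=(g'(y)-g'(y^*),z)+\int_{\mathcal A}g'(y^*)z+\int_\Gamma(a\nabla p^*\cdot\nu)z-(\sigma z,p^*).
$$
Next insert $Ae=h-\lambda+f\chi_{\mathcal A}$ and $Az=r-\sigma z$ into (3.10). Integrate the term containing $\lambda$ by parts, using
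$$
\nabla\lambda=c^{-1}\sigma\nabla\bar\lambda+\sigma(\nabla e-\nabla w).
$$
The two terms $(\sigma z,V\cdot\nabla e)$ cancel, and we obtain
$$
\begin{aligned}
(V\cdot\nabla e,r)={}&\mathcal B_V(e,z)-(h,V\cdot\nabla z)-\int_{\mathcal A}fV\cdot\nabla z\\
&+(\sigma z,V\cdot\nabla w)-\big(z,\lambda\operatorname{div}V+c^{-1}\sigma V\cdot\nabla\bar\lambda\big).
\end{aligned}
$$
The sum of these two identities is (3.11).

By (3.7), the estimates (3.3) hold at all scales between $\Lambda\rho$ and $2s_0$. After enlarging $K$, they hold down to the scale $\rho$. Summation over dyadic strips gives
$$
\int_{\{d\le s\}}\frac{|z|+|\nabla z|}{(d_++\rho)^{\theta}}\le\begin{cases}Ks^{1-\theta},&0<\theta<1,\\K\rho^{1-\theta},&\theta>1.\end{cases}
$$
For $(h,V\cdot\nabla z)$, use (3.5) and $\theta=\beta$. For $\mathcal B_V(e,z)$, use (3.6), (3.8) and (3.9), with $\theta=1-\beta$ and $\theta=2-\beta$. This proves (3.12).

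The integrands in $R_2$ vanish outside $\{d\le\Lambda\rho\}$. On this set, (2.6) and (3.9) give $|p^*-V\cdot\nabla w|\le K\rho^{1+\beta}$, while $\|\sigma z\|_{L^1}\le K$. The second term of $R_2$ is at most $K\rho^{\beta-1}\rho^2$ in absolute value. This proves (3.13).

The oscillation of $fV$ on balls of radius $\rho$ is at most $K\rho^\beta$. Its mollification $W$ at scale $\rho$ thus satisfies $|W-fV|\le K\rho^\beta$ and $|\nabla W|\le K\rho^{\beta-1}$. By the divergence theorem,
$$
R_1=\int_\Gamma z\,(a\nabla p^*-W)\cdot\nu+\int_{\mathcal A}z\operatorname{div}W+\int_{\mathcal A}(W-fV)\cdot\nabla z .
$$
Now (3.14) follows from (3.3), (3.9) and the trace bound $\|z\|_{L^1(\Gamma)}\le K\|z\|_{W^{1,1}(\operatorname{int}\mathcal A)}\le K\rho$.

Finally, $z$ is bounded in $H_0^1(\Omega)$ for fixed $r$. Every weak limit vanishes on $\mathcal A$ by (3.3) and solves $Az=r$ in $\mathcal I$ by (3.7). It therefore equals $Gr$. ∎

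**Proposition 3.4.** *Under (3.5),*
$$
|p-p^*|\le K\Big(t+\frac{\rho^2}{|d|+\rho}\Big)\quad\text{in }\Omega,\tag{3.15}
$$
$$
|p|\le K\varepsilon^2(1+\rho/d^2)\quad\text{on }\{d\le-2\Lambda\rho\}.\tag{3.16}
$$

*Proof.* By (A4), (2.2) and (3.6), the first term on the right of (3.11) is $O(t)$. So are the other terms, by Lemma 3.3 with $s=s_0$. Taking the supremum over $r$ gives $\|p-p^*+V\cdot\nabla e\|_{L^\infty}\le Kt$.

With (3.8), this proves (3.15) on $\{d\ge-2\Lambda\rho\}$ and shows that $|p|\le K\rho$ on $\mathcal A$. Then (3.4), with $L=A^*$ and $s=|d(x)|/2$, gives (3.16). This in turn implies (3.15) on the remaining set. ∎

### 3.4. Linearization of the adjoint state

For $h\in L^\infty(\Omega)$, define $Hh=0$ on $\mathcal A$, and define $Hh$ as a distribution in $\mathcal I$ by
$$
(Hh,r)=(g''(y^*)Gh,Gr)-(V_0\cdot\nabla Gh,r)-(h,V_0\cdot\nabla Gr)+\mathcal B_{V_0}(Gh,Gr).\tag{3.17}
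$$
The integrals converge absolutely. Indeed, $|\nabla V_0|\le K|d|^{\beta-1}$, and $\nabla Gh$ and $\nabla Gr$ are bounded on the support of $V_0$. The map $H$ is linear.

**Proposition 3.5.** *Let $(u_k,c_k,t_k)$ satisfy (3.5), with $t_k\to0$ and $\varepsilon_k^{1+\beta}/t_k\to0$. Put $\hat p_k=(p_{c_k}(u_k)-p^*)/t_k$.*

1. *A subsequence of $\hat p_k$ converges, uniformly on compact subsets of $\bar\Omega\setminus\Gamma$, to a bounded function.*
2. *If $(u_k-u^*)/t_k\to h\in L^\infty(\Omega)$ a.e., then the whole sequence converges in this sense to $Hh$.*

*Proof.* We have $\rho_k^{1+\beta}=o(t_k)$, so (3.15) gives $|\hat p_k|\le K+o(1)/|d|$. By (3.16), $\hat p_k\to0$ locally uniformly in $\operatorname{int}\mathcal A$. On $\{d>\Lambda\rho_k\}$, the functions $A^*\hat p_k=(g'(y_k)-g'(y^*))/t_k$ are uniformly bounded. Hölder estimates up to $\partial\Omega$ give the first claim.

For the second claim, note that $A(e_k/t_k)=(u_k-u^*)/t_k$ on $\{d>\Lambda\rho_k\}$. Hence $e_k/t_k$ is precompact in $C^1_{\rm loc}(\mathcal I)$ and in $C_{\rm loc}(\bar\Omega\setminus\mathcal A)$. By (3.6), every limit vanishes continuously on $\partial\mathcal I$, and so equals $Gh$. The convergence is uniform in $\Omega$, again by (3.6).

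Fix $r\in C_c^\infty(\mathcal I)$ and divide (3.11) by $t_k$. The left-hand side converges along the subsequence from the first claim, and the first term on the right tends to $(g''(y^*)Gh,Gr)$. The remainders tend to zero by (3.13) and (3.14).

In the other two integrals, we can pass to the limit on $\{d>s\}$. There $V_{\rho_k}=V_0$ for large $k$, the functions $z_k$ converge weakly in $H^1$, and the remaining factors converge strongly in $L^2$. By (3.12), the set $\{d\le s\}$ contributes at most $K(s^\beta+s^{1-\beta})+o(1)$. Letting $s\to0$ shows that every limit of $\hat p_k$ is given by (3.17). ∎

## 4. Convergence estimates for stationary points

Put $\zeta=\alpha(u^*-u_d)+p^*$, and define the critical cone
$$
\mathcal C=\{h\in L^\infty(\Omega):\ h\ge0\text{ where }u^*=u_a,\ \ h\le0\text{ where }u^*=u_b,\ \ \zeta h=0\}.
$$
For $u^*+h\in U_{ad}$ we have
$$
F_c(u^*+h)-F_c(u^*)=(\zeta,h)+\frac\alpha2\|h\|_{L^2}^2+\int_0^1\big(p_c(u^*+\theta h)-p^*,h\big)\,d\theta.\tag{4.1}
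$$

**Lemma 4.1.** *Every $h\in\mathcal C$ satisfies $\alpha\|h\|_{L^2}^2+(Hh,h)\ge2\gamma_0\|h\|_{L^2}^2$.*

*Proof.* For $\tau>0$, let $h_\tau=h$ where $u^*+\tau h\in[u_a,u_b]$, and $h_\tau=0$ elsewhere. Then $h_\tau\to h$ a.e. as $\tau\to0$, and $\zeta h_\tau=0$.

Choose $c=\tau^{-4}$ and $t=M\tau$, with a large $M$ depending on $h$. For small $\tau$, the controls $u^*+\theta\tau h_\tau$, $0\le\theta\le1$, satisfy (3.5) with $\rho\le2t$. By Propositions 3.4 and 3.5, the quotients $(p_c(u^*+\theta\tau h_\tau)-p^*)/\tau$ are uniformly bounded and converge a.e. to $\theta Hh$. Since $|F_c-F|\le K\tau^4$, (4.1) gives
$$
\tau^{-2}\big(F(u^*+\tau h_\tau)-F(u^*)\big)\to\tfrac12\big(\alpha\|h\|_{L^2}^2+(Hh,h)\big).
$$
The claim follows from the growth condition. ∎

We can now prove the main result.

**Theorem 4.2.** *Let (A1)–(A5) and Assumption 1.1 hold. There are $\delta_0,c_0,K>0$ such that, for $c\ge c_0$, problem $(\mathrm P_c)$ has a local solution with $\|u_c-u^*\|_{L^2}\le\delta_0$. Every stationary point in this ball satisfies*
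$$
|u_c-u^*|+|p_c-p^*|\le K\Big(c^{-(1+\beta)/2}+\frac{c^{-1}}{\operatorname{dist}(\cdot,\Gamma)+c^{-1/2}}\Big)\quad\text{a.e. in }\Omega,\tag{4.2}
$$
$$
\|y_c-y^*\|_{L^\infty}\le Kc^{-(1+\beta)/2},\tag{4.3}
$$
$$
\|u_c-u^*\|_{L^2}+\|y_c-y^*\|_{H^1}\le Kc^{-\min\{3/4,\,(1+\beta)/2\}},\tag{4.4}
$$
$$
0\le F(u_c)-F(u^*)\le Kc^{-\min\{3/2,\,1+\beta\}}.\tag{4.5}
$$

*Proof.* Existence is Proposition 2.3. For a stationary point, let $t$ be the smallest number such that
$$
t\ge\varepsilon^{1+\beta},\qquad|p_c-p^*|\le\alpha t\,(|d|+\varepsilon+t)^{-\beta}\quad\text{on }\bar\Omega.\tag{4.6}
$$
It exists because the last expression increases continuously to infinity with $t$. By Lemma 2.2, $t$ is as small as we please if $\delta_0$ is small and $c_0$ is large. By (1.4) and (2.4), $(u_c,c,t)$ then satisfies (3.5).

*Step 1: $t\le K\varepsilon^{1+\beta}$ for suitable $\delta_0$ and $c_0$.* Otherwise there are stationary points $u_k\to u^*$ with $c_k\to\infty$, $t_k\to0$ and $\varepsilon_k^{1+\beta}/t_k\to0$. By minimality of $t_k$, the second inequality in (4.6) is an equality at some point $x_k$. Then (3.15) gives
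$$
\alpha\le K(|d(x_k)|+\rho_k)^\beta+K\rho_k^{1+\beta}/t_k.\tag{4.7}
$$
Hence $|d(x_k)|\ge\kappa$ for large $k$. The equality also gives $|\hat p_k(x_k)|\ge\kappa$. By Proposition 3.5, a subsequence of $\hat p_k$ converges to a bounded function $\hat p\ne0$.

By (1.4) and (2.4),
$$
\frac{u_k-u^*}{t_k}=\frac{P(u^*-\zeta/\alpha-t_k\hat p_k/\alpha)-P(u^*-\zeta/\alpha)}{t_k}.
$$
This converges a.e. to a function $h$. Where $\zeta\ne0$, we have $h=0$. Elsewhere, $h$ is the projection of $-\hat p/\alpha$ onto the tangent cone of $[u_a,u_b]$ at $u^*$. Thus $h\in\mathcal C$ and $h(\alpha h+\hat p)=0$.

Proposition 3.5 now gives $\hat p=Hh$, so $\alpha\|h\|_{L^2}^2+(Hh,h)=0$. Lemma 4.1 forces $h=0$, and hence $\hat p=0$. This is a contradiction.

*Step 2: the error estimates.* We now have $\varepsilon\le\rho\le K\varepsilon$. So (4.2) and (4.3) follow from (3.15) and (3.6). Since $\|\varepsilon^2/(|d|+\varepsilon)\|_{L^2}\le K\varepsilon^{3/2}$, we also obtain the control estimate in (4.4).

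For the state, let $d(x)\le-2\Lambda\rho$ and put $v=e-\varepsilon^2(f-\bar\lambda)(x)$. By (3.7), we have $(A+c)e=f-\bar\lambda+u_c-u^*$ in $B_{|d(x)|/2}(x)$. Hence (3.4) applies to $v$ with $N=K\varepsilon^\beta$ and $N'=K\varepsilon^2$. Then (2.3) on $B_\varepsilon(x)$ gives
$$
|\nabla e(x)|\le K\big(\varepsilon^{1+\beta}+\varepsilon^3/d(x)^2\big).
$$
Together with (3.8), this bounds $|\nabla e|$ on $\{d\le2s_0\}$ by the right-hand side of (4.2). On $\{d>s_0\}$, both $e$ and $Ae$ are $O(\varepsilon^{1+\beta})$. Caccioppoli's inequality therefore gives $\|\nabla e\|_{L^2(\{d>2s_0\})}\le K\varepsilon^{1+\beta}$. This proves (4.4).

*Step 3: the cost.* Let $h=u_c-u^*$. Stationarity and (4.2) give
$$
(\zeta,h)+\alpha\|h\|_{L^2}^2\le-(p_c-p^*,h)\le K(\varepsilon^{2+2\beta}+\varepsilon^3).
$$
By (4.2), we also have $|h|\le t'(|d|+\varepsilon)^{-\beta}$ with $t'=K\varepsilon^{1+\beta}$, and $t'\le\varepsilon/2$ if $c_0$ is large. For all sufficiently large $c'$, the triples $(u^*+\theta h,c',t')$ therefore satisfy (3.5) with $\rho\le2t'$.

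By (3.15), the integral in (4.1), written for $c'$, is at most $Kt'\|h\|_{L^1}\le K\varepsilon^{2+2\beta}$. Letting $c'\to\infty$ gives the upper bound in (4.5). The lower bound is local optimality. ∎

**Remark 4.3.** Estimate (4.2) implies, for $1<q\le\infty$,
$$
\|u_c-u^*\|_{L^q}\le K_q\,c^{-(1+\min\{\beta,1/q\})/2}.
$$
If $u_d\notin[u_a,u_b]$ everywhere on $\Gamma$, then $u_c=u^*$ in a fixed neighborhood of $\Gamma$ for large $c$. In that case $\|u_c-u^*\|_{L^\infty}\le Kc^{-(1+\beta)/2}$. For Lipschitz data, this exponent and the one in (4.3) can be taken arbitrarily close to $1$.

**Remark 4.4.** The computation in [12, Section 5] uses the fixed mesh size $0.0071$ and values of $c$ up to about $10^9$. The layer width $c^{-1/2}$ is below that mesh size once $c>2\cdot10^4$. The rate observed there need not be the asymptotic rate of the continuous problem.

## 5. Sharpness of the rates

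### 5.1. The exponent 3/4

**Proposition 5.1.** *In the setting of Theorem 4.2, $\|y_c-y^*\|_{H^1}\ge\kappa c^{-3/4}$ for large $c$. If $\nabla p^*\ne0$ and $u_a<u_d<u_b$ at some $x_0\in\Gamma$, then also $\|u_c-u^*\|_{L^2}\ge\kappa c^{-3/4}$.*

*Proof.* We start with the control. Near $x_0$ we have $u_c-u^*=-(p_c-p^*)/\alpha$. On $\{|d|\le8\varepsilon\}$ we have $|p_c|\le K\varepsilon$ and $|A^*p_c|\le K/\varepsilon$. Interior estimates give
$$
|\nabla p_c|\le K,\qquad[\nabla p_c]_{C^{0,\beta}}\le K\varepsilon^{-\beta}
$$
on balls of radius $4\varepsilon$ centered on $\Gamma$.

Put $\ell=\theta\varepsilon$ with $0<\theta<1$, and let $\nu_0=\nu(x_0)$. Consider the second difference
$$
Dv(x)=v(x+\ell\nu_0)-2v(x)+v(x-\ell\nu_0)
$$
on the set $S=\{x\in B_s(x_0):-\ell/4\le d(x)\le0\}$, with a small fixed $s$. There $|Dp_c|\le K\theta^\beta\ell$, whereas $|Dp^*(x)|=|p^*(x+\ell\nu_0)|\ge\kappa\ell$. For a small fixed $\theta$ we get $|D(p_c-p^*)|\ge\kappa\varepsilon$ on $S$. Since $|S|\ge\kappa\varepsilon$, it follows that $\|p_c-p^*\|_{L^2}\ge\kappa\varepsilon^{3/2}$.

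For the state, take any $x_0\in\Gamma$ and put $w_c=\psi-y_c$. On the same balls, $|w_c|\le K\varepsilon^2$ and $|\nabla w_c|\le K\varepsilon$. So $-Aw_c=u_c-A\psi-\lambda_c$ is bounded and has $C^{0,\beta}$ seminorm at most $K\varepsilon^{-\beta}$. Schauder estimates give $[\nabla^2w_c]_{C^{0,\beta}}\le K\varepsilon^{-\beta}$ on the balls of half the radius. By (2.5), the preceding argument applies to $\partial_{\nu_0}w_c$ and $\partial_{\nu_0}w$. ∎

In both examples below, $A=-\Delta$, $\alpha=1$ and $g(y)=-\int_\Omega y$. Since $m_c$ is convex, comparison shows that $u\mapsto y_c(u)$ is pointwise concave. Hence $F_c-\frac12\|\cdot\|_{L^2}^2$ is convex, and $(\mathrm P_c)$ has exactly one stationary point $u_c$.

### 5.2. The role of the Hölder exponent

Let $\Omega=B_2$, $\bar\lambda=0$, $u_b=-u_a=1$ and $0\le\beta_0<1$. Put
$$
f=1+(1-|x|)^{\beta_0}\ \text{ in }B_1,\qquad f=1\ \text{ elsewhere}.
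$$
Let $w$ be the radial $C^1$ function with $w=0$ in $B_1$ and $\Delta w=1$ outside $B_1$. Let $y^*\in H_0^1(\Omega)$ solve $\Delta y^*=f\chi_{B_1}$, and set $\psi=y^*+w$.

Then $y^*$ is the state of $u^*=0$, with $\mathcal A=\bar B_1$ and $p^*=-G1$. Choose $u_d=p^*$. Conditions 2 and 3 of Assumption 1.1 hold. Lemma 2.2 gives $F_c'(0)\to0$, so convexity yields condition 1 on all of $U_{ad}$. If $\beta_0>0$, condition 4 holds with exponent $\beta_0$.

**Proposition 5.2.** *In this example, for all large $c$,*
$$
\|u_c-u^*\|_{L^1}\ge\kappa c^{-(1+\beta_0)/2},\qquad\|y_c-y^*\|_{L^1}\ge\kappa c^{-(1+\beta_0)/2}.
$$

*Proof.* Fix $\beta\in(\beta_0,1)$ and define $t$ by (4.6) with this larger exponent. Then $t\to0$. The functions $w$ and $p^*$ are smooth on $\bar{\mathcal I}$. So everything in Section 3 up to and including Lemma 3.3 applies with exponent $\beta$, except for (3.14).

We may use the fixed field $V=-\mu\,\omega(|x|)\,x/|x|$, which satisfies (3.9). Here $\mu=-\partial_\nu p^*|_\Gamma>0$, and $\omega\ge0$ is a smooth cutoff supported in $\{|d|<s_0\}$ and equal to $1$ on $\{|d|\le s_0/2\}$. Then
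$$
R_1=\int_{B_1}z\operatorname{div}V+\mu\int_{B_1}(1-|x|)^{\beta_0}\,\omega\,\partial_{|x|}z .\tag{5.1}
$$
In place of (3.14) we have $|R_1|\le K\rho^{1+\beta_0}$. For $\beta_0>0$ the proof is unchanged, and for $\beta_0=0$ this follows from (3.3).

We claim that $t\ge\kappa\varepsilon^{1+\beta_0}$. We may assume $t\le\varepsilon$, so that $\rho\le2\varepsilon$. Let $r$ be the normalized indicator function of $\{3/2<|x|<2\}$. Then $z\ge0$ is radial, and $\Delta z=\sigma z$ in $B_{3/2}$. As a function of the radius, it satisfies $z'\ge0$ and $z''\le z/\varepsilon^2$ there.

The function $z$ is harmonic for $1+\Lambda\rho<|x|<3/2$ and converges weakly to $Gr$. Hence $z'(1+\Lambda\rho)\ge\kappa$. The function $Z=z/\varepsilon+z'$ satisfies $Z'\le Z/\varepsilon$, so $Z\ge\kappa$ on $[1-2\varepsilon,1-\varepsilon]$. Integration over this interval gives $z(1-\varepsilon)\ge\kappa\varepsilon$. By monotonicity and (3.3), we also have $z(1-s_0/2)\le K\varepsilon^2$. Thus (5.1) yields
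$$
R_1\ge\kappa\varepsilon^{\beta_0}\big(z(1-\varepsilon)-z(1-s_0/2)\big)-K\varepsilon^2\ge\kappa\varepsilon^{1+\beta_0}.
$$
All other terms in (3.11) are $O(t)$. For the left-hand side, this follows from (4.6), since $V=0$ on the support of $r$. The claim is proved.

It follows that $|R_1|\le K\rho^{1+\beta_0}\le Kt$ for all $r$ with $\|r\|_{L^1}\le1$. This is all that the proof of Proposition 3.4 needs from (3.14), so (3.15) and (3.16) hold.

Since $\varepsilon^{1+\beta}/t\to0$, the second inequality in (4.6) is an equality at some point. By (4.7), this point stays away from $\Gamma$, and by (3.16) it lies in $\mathcal I$. For $|x|>1+\Lambda\rho$, the function $u_c=p^*-p_c$ is radial and harmonic, and it vanishes on $\partial\Omega$. Consequently it has one sign and satisfies $|u_c|\ge\kappa t$ on $\{5/4<|x|<3/2\}$.

This gives the first bound. For the second, test $-\Delta(y_c-y^*)=u_c$ with a fixed nonnegative bump function in this annulus. ∎

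For $0<\beta_0<1$, Proposition 5.1 also applies to this example. Hence (4.3) and (4.4) are attained with $\beta=\beta_0$, and so is (4.5) by quadratic growth.

For $\beta_0=0$, only the Hölder condition in Assumption 1.1 fails. By Propositions 2.3 and 5.2, $\|u_c-u^*\|_{L^2}$ is then exactly of order $c^{-1/2}$.

### 5.3. The role of thickness

**Proposition 5.3.** *There is a problem in dimension two that satisfies (A1)–(A5) and quadratic growth, has $C^\infty$ data near $\mathcal A$ and $f>0$ on $\mathcal A$, and for which*
$$
\limsup_{c\to\infty}c^{\,\theta}\|u_c-u^*\|_{L^2}=\infty\qquad\text{for every }\theta>1/2 .
$$

*Proof.* Let $\Omega=B_3\subset\mathbb R^2$, $S=\partial B_1$ and $\psi=(|x|^2-1)^2$. The function
$$
\phi=\frac{9-|x|^2}{4}-\log\frac{3}{\max\{|x|,1\}}\in H_0^1(\Omega)
$$
satisfies $0<\phi\le2$ and $-\Delta\phi=1-\mathcal H^1|_S$. Take $u_b=1$. Let $(u_a,u_d)=(0,-3)$ in $B_2$, and $(u_a,u_d)=(-1,-\phi)$ elsewhere. Whenever $-\Delta y=u-\lambda$,
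$$
J(y,u)-J(0,0)=\frac12\|u\|_{L^2}^2+\int_{B_2}(3-\phi)u+\int_\Omega\phi\lambda-\int_Sy.\tag{5.2}
$$
Hence $u^*=0$ satisfies quadratic growth on all of $U_{ad}$, with $y^*=0$, $\mathcal A=S$ and $f=8$ on $S$.

Put $N_j=4^j$ and $\delta_j=\exp(-2^j)$ for $j\ge1$. With $\vartheta$ the polar angle, choose a smooth $\bar\lambda$ with values in $[0,2]$ such that
$$
\bar\lambda=1+\sum_{j\ge1}\delta_j\cos(N_j\vartheta)\quad\text{for }|x|\ge1/2 .
$$
For large $k$, write $N=N_k$ and $\delta=\delta_k$, and take $c=4^NN^5/\delta$. Set $E(u)=F_c(u)-J(0,0)-c^{-1}\int_S\bar\lambda$.

*Step 1: a competitor.* Consider the harmonic polynomial
$$
Q=1+3\delta^2+\sum_{j\le k}\delta_j|x|^{N_j}\cos(N_j\vartheta).
$$
Let $\omega$ be a standard cutoff equal to $1$ in $B_2$ and supported in $B_{2+1/N}$. Put $\hat y=-\omega Q/c$ and $\hat u=-\Delta\hat y$. Then $\hat u=0$ in $B_2$ and $|\hat u|\le KN^22^N/c$, so $\hat u\in U_{ad}$.

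We have $\sum_{j>k}\delta_j\le2\delta^2$ and $\sum_j\delta_jN_j<\infty$. With $s=\big||x|-1\big|$, it follows that
$$
\bar\lambda+c(\hat y-\psi)\le\begin{cases}-\delta^2+Ks-cs^2\le-\delta^2+K/c,&s\le1/N,\\K2^N-c/N^2,&s>1/N.\end{cases}
$$
Both bounds are below $-1/(2c)$ for large $k$. So $\hat y=y_c(\hat u)$ and $\lambda_c(\hat u)=0$. By (5.2),
$$
E(u_c)\le E(\hat u)=\tfrac12\|\hat u\|_{L^2}^2+6\pi\delta^2/c=o(\delta/c).
$$

*Step 2: the minimizer.* Since $y_c\to0$ uniformly, $\lambda_c$ is supported near $S$, where $\phi\ge\kappa$. On $S$ we have $(y_c+\bar\lambda/c)_+\le\lambda_c/c$. Thus (5.2) gives
$$
\|u_c\|_{L^1(B_2)}+\kappa\|\lambda_c\|_{L^1}+\|y_c+\bar\lambda/c\|_{L^1(S)}\le E(u_c)+\frac2c\int_S\lambda_c.\tag{5.3}
$$
As $\lambda_c\le K$, we get $\|\lambda_c\|_{L^1}+\|\lambda_c\|_{L^2}^2\le K/c$. The function $v=\bar\lambda+c(y_c-\psi)$ satisfies $|\Delta v|\le Kc$, and $\lambda_c=m_c(v)$. Therefore
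$$
\|\nabla\lambda_c\|_{L^2}^2\le(\nabla\lambda_c,\nabla v)\le Kc\|\lambda_c\|_{L^1}\le K .
$$
The trace inequality $\|\lambda_c\|_{L^2(S)}^2\le K\|\lambda_c\|_{L^2}\|\lambda_c\|_{H^1}$ now gives $\int_S\lambda_c\le Kc^{-1/4}=o(\delta)$. Hence the left-hand side of (5.3) is $o(\delta/c)$.

*Step 3: one Fourier mode.* The function
$$
\phi_N=\frac1{2N}\Big(\min\{|x|,|x|^{-1}\}^N-(|x|/9)^N\Big)\cos(N\vartheta)\in H_0^1(\Omega)
$$
solves $-\Delta\phi_N=\cos(N\vartheta)\,\mathcal H^1|_S$. By Step 2,
$$
(u_c-\lambda_c,\phi_N)=\int_Sy_c\cos(N\vartheta)=-\pi\delta/c+o(\delta/c).
$$
We have $|\phi_N|\le1$ in $\Omega$ and $|\phi_N|\le2^{-N}$ outside $B_2$. Using Step 2 once more, we find for large $k$ that
$$
\|u_c\|_{L^1}\ge2^N\delta/c=c^{-1/2}\delta^{3/2}N^{-5/2}.
$$
Since $\log(1/\delta)=\sqrt N$ and $\log c\ge N$, the right-hand side equals $c^{-1/2-o(1)}$. ∎

We do not know whether the strict complementarity condition in Assumption 1.1 can be weakened.

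## References

[1] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

[2] L.A. Caffarelli, The regularity of free boundaries in higher dimensions. *Acta Math.* **139** (1977) 155–184.

[3] E. Casas and F. Tröltzsch, A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. *Comput. Optim. Appl.* **53** (2012) 173–206.

[4] C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065.

[5] M. Focardi, M.S. Gelli and E. Spadaro, Monotonicity formulas for obstacle problems with Lipschitz coefficients. *Calc. Var. Partial Differential Equations* **54** (2015) 1547–1573. Numbering as in arXiv:1306.2127.

[6] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition. Springer, Berlin (1983).

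[7] K. Ito and K. Kunisch, Optimal control of elliptic variational inequalities. *Appl. Math. Optim.* **41** (2000) 343–364.

[8] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* **4** (1977) 373–391.

[9] K. Kunisch and D. Wachsmuth, Path-following for optimal control of stationary variational inequalities. *Comput. Optim. Appl.* **51** (2012) 1345–1373.

[10] G.M. Lieberman, Regularized distance and its applications. *Pacific J. Math.* **117** (1985) 329–352.

[11] C. Meyer and O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem. *SIAM J. Numer. Anal.* **51** (2013) 605–628.

[12] A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM: M2AN* **47** (2013) 771–787.

[13] S. Serfaty and J. Serra, Quantitative stability of the free boundary in the obstacle problem. arXiv:1708.01490.

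[14] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier (Grenoble)* **15** (1965) 189–258.
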